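\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
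\DeclareMathOperator{\range}{range}

\begin{document}

\title{Exact late-time behavior of gradient flow dynamics for the over-parameterized matrix sensing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-parameterized matrix sensing, a low-rank matrix $M\succeq0$ is fitted to linear measurements by a product $XX^T$ of larger rank. When $M$ is fully observed, a Schur complement of $XX^T$ is known to decouple from the gradient flow dynamics and to decay like $1/t$. General measurements destroy this decoupling. We show that it is replaced by a renormalization: multiplied by $t$ and viewed in the time $\log t$, the Schur complement again follows a factorized gradient flow, up to an exponentially small error. It follows that $t(XX^T-M)$ has a nonzero limit whenever $M$ is recovered, under a condition that holds for every restricted isometry constant below one and for almost all measurements. For almost all dense or rank-one measurements, at any sample size and from any initial condition of excess rank, the flow recovers $M$ if and only if the training loss is asymptotic to $c/t^2$ with $c>0$. If $M$ is identifiable and the initial condition has full rank, the limit does not depend on that initial condition. It solves a convex program, the rescaled residual converges to the maximum-margin certificate of uniqueness, and the eigenvalues of this certificate are the decay exponents of the excess eigenvalues of $XX^T$. For injective measurement operators, repeating the renormalization classifies these decay laws, which can contain iterated logarithms of any depth. For Gaussian measurements we compute $c$ and the distribution of the exponents in high dimensions. The limit laws also hold for gradient descent with a constant stepsize.
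\end{abstract}

\section{Introduction}

Gradient methods are routinely applied to models that have more parameters than the task requires. Low-rank matrix sensing is a standard setting in which the effect of this surplus can be examined rigorously. With rank-one measurements, it includes phase retrieval and the training of neural networks with quadratic activations. Two basic questions are whether a given trajectory recovers the target and exactly how it approaches its limit.

Under the restricted isometry property (RIP), gradient descent with a small initialization reaches a neighborhood of the target~\cite{li18,stoger21}, and the loss then decays at least as fast as $1/t^2$~\cite{zhuo24}. A lower bound of the same order was proved in~\cite{xiong24} for full observations, small Gaussian initialization, and large width, with a constant that vanishes with the initialization scale. For quadratic networks, convergence at full width was established in~\cite{sarao20}. That paper obtains the $1/t^2$ law for the population loss by a formal expansion and leaves the rate for the empirical loss open. Rigorous population rates appear in~\cite{martin24}, and a non-rigorous mean-field description of the empirical dynamics in~\cite{martin26}. Growth conditions and {\L}ojasiewicz exponents of factorized problems are studied in~\cite{davis24,josz26,ding26}. Such inequalities bound the order of decay, but do not identify the leading term.

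Our starting point is the work of Mohammadi, Tinati, Tu, Soltanolkotabi, and Jovanovi\'c~\cite{moh24} on the fully observed problem. They brought the dynamics into a cascade in which a Schur complement of $XX^T$ evolves autonomously and carries the slow motion, and they proposed the extension to matrix sensing as a future direction. For general measurements, the Schur complement is not autonomous. We show that it nevertheless satisfies an exact Lyapunov differential equation, and that in self-similar variables this equation becomes a factorized gradient flow for a new convex quadratic objective. The late-time behavior of one factorized problem is thus governed by the global behavior of another. This leads to the following results.
\begin{itemize}
\item At every width, a trajectory of excess rank that recovers $M$ satisfies $XX^T=M+K/t+o(1/t)$ with $K\ne0$ (Theorem~\ref{thm.law}). Under RIP this gives sharp two-sided bounds on the limit of $t^2$ times the loss (Corollary~\ref{cor.rip}).
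\item For almost all measurements, the training curve reveals whether recovery occurs. A wrong interpolant is approached exponentially fast, whereas $M$ is approached with loss $c/t^2$ (Theorem~\ref{thm.iff}).
\item From full-rank initial conditions, $K$, $c$, and the decay exponents of all excess eigenvalues are given by one convex program (Theorem~\ref{thm.univ}). We resolve the finer logarithmic scales in Theorem~\ref{thm.cascade} and evaluate the program for Gaussian measurements in Theorem~\ref{thm.gauss}.
\end{itemize}
To our knowledge, these are the first exact asymptotics for the empirical loss. They concern noiseless measurements and the limit $t\to\infty$; we do not bound the length of the transient.

Several ingredients are classical. Slowly converging trajectories of analytic gradient systems are related to critical points of a homogeneous leading term in~\cite{adams88}, and the existence of limiting secant directions is proved in~\cite{kmp00}. These results do not determine which direction is selected. Here the selection comes from the invariance of the rank of $X$. We also use a perturbed {\L}ojasiewicz argument from~\cite{huang01}, exponential dichotomies, parametric transversality, and Gaussian comparison. Maximum margins and iterated logarithms were found earlier for logistic regression~\cite{soudry18}, where they describe diverging parameters. Here they describe the residual and the spectrum in a least-squares problem.

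Section~\ref{sec.form} formulates the problem. Section~\ref{sec.local} derives the renormalized dynamics, and Section~\ref{sec.main} presents the main results. Section~\ref{sec.ex} gives two examples and Section~\ref{sec.conc} concludes. The longer proofs are in the appendix.

\section{Problem formulation}\label{sec.form}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices. We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $\{A,B\}:=AB+BA$. Let $M\succeq0$ have rank $r^\star<n$, and let $\cA:\Sym^n\to\R^m$ be given by $(\cA K)_i=\ip{A_i}{K}$ with $A_i\in\Sym^n$. We consider
\[
f(X):=\tfrac14\norm{\cA(XX^T-M)}^2,\qquad X\in\R^{n\times r}.
\]
With $P:=XX^T$, $\Delta:=P-M$, $e:=\cA\Delta$, and $S:=\cA^*e$, the gradient flow dynamics and two of their consequences are
\begin{equation}\label{eq.flow}
\dot X=-SX,\qquad \dot P=-SP-PS,\qquad \tfrac{\mrd}{\mrd t}\norm{e}^2=-4\norm{SX}^2 .
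\end{equation}
Solutions exist for all $t\ge0$ because $f$ is bounded below. The first equation shows that $\rank X(t)$ is constant. We call $k:=\rank X(0)-r^\star$ the \emph{excess rank}. The problem in~\cite{moh24} corresponds to $\cA=I$.

We choose orthonormal coordinates in which $M=\diag(\Lambda_1,0)$ with $\Lambda_1\succ0$, and set $N:=n-r^\star$. For an $n\times n$ matrix $G$, we denote the upper-left, upper-right, and lower-right blocks by $G_1$, $G_0$, and $G_2\in\R^{N\times N}$. The case $r^\star=0$ is allowed. Let
\[
\cT:=\{K\in\Sym^n\mid K_2=0\},\qquad
\cN:=\cA(\cT)^\perp=\{z\in\R^m\mid(\cA^*z)M=0\}.
\]
Thus $\cN$ contains the residuals that the signal blocks cannot reduce. With $\Pi_\cN$ the orthogonal projector onto $\cN$, we define the reduced operators on $\Sym^N$,
\begin{equation}\label{eq.Q}
\cB D:=\Pi_\cN\,\cA\diag(0,D),\qquad \cQ^{(1)}:=\cB^*\cB .
\end{equation}
They satisfy $\norm{\cB D}=\min\{\norm{\cA K}\mid K_2=D\}$, and $\cB^*z=(\cA^*z)_2$ for $z\in\cN$.

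We consider two families of measurements. \emph{Dense} measurements are parameterized by $(A_1,\ldots,A_m)\in(\Sym^n)^m$. \emph{Rank-one} measurements $A_i=a_ia_i^T$ are parameterized by $(a_1,\ldots,a_m)\in(\R^n)^m$, and for them we assume $M\ne0$. A statement holds for \emph{generic measurements} if, for each $M$ and $m$ and in each family, it holds outside a Lebesgue null set of parameters. The null set may not depend on $r$ or $X(0)$.

\section{Local analysis}\label{sec.local}

\subsection{A gradient inequality}

The following condition allows $M$ to have other interpolants arbitrarily close to it.

\begin{assumption}[Nondegeneracy of order $k$]\label{ass}
There is no pair of nonzero $K\in\Sym^n$ and nonzero $z\in\cN$ such that
\[
\cA K=0,\qquad K_2\succeq0,\qquad \rank K_2\le k,\qquad (\cA^*z)_2K_2=0 .
\]
\end{assumption}

Any such $K$ has rank at most $k+2r^\star$. Hence Assumption~\ref{ass} holds for all $k\le r-r^\star$ if, for some $\delta<1$,
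\begin{equation}\label{eq.rip}
(1-\delta)\norm{K}^2\le\norm{\cA K}^2\le(1+\delta)\norm{K}^2\quad\text{for all $K\in\Sym^n$ with $\rank K\le r+r^\star$.}
\end{equation}
Theorem~\ref{thm.iff} shows that it also holds for generic measurements, however few.

\begin{lemma}\label{lem.grad}
Under Assumption~\ref{ass}, there is $c>0$ such that $\norm{SX}^2\ge c\norm{\Delta}\norm{e}^2$ for all $X$ with $\rank X\le r^\star+k$ and $\norm\Delta$ sufficiently small.
\end{lemma}
\begin{proof}See Appendix~\ref{app.local}.\end{proof}

\subsection{The evolution of the Schur complement}

Whenever $P_1\succ0$, we use the variables of~\cite{moh24},
\[
H_0:=P_1^{-1}P_0,\qquad H_2:=P_2-P_0^TP_1^{-1}P_0 .
\]
We have $P=L\diag(P_1,H_2)L^T$, where $L$ is block unit lower triangular with off-diagonal block $H_0^T$. Hence $\rank H_2=\rank P-r^\star$ and $P\succeq\diag(0,H_2)\succeq0$. As $P\to M$ we have $L\to I$, and therefore
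\begin{equation}\label{eq.eig}
H_2=\Delta_2+O(\norm\Delta^2),\qquad \lambda_{r^\star+i}(P)=(1+o(1))\,\lambda_i(H_2).
\end{equation}

\begin{lemma}\label{lem.schur}
If $\dot P=-GP-PG^T$ for some matrix function $G(t)$, and $P_1\succ0$, then
\[
\dot H_2=-\tilde GH_2-H_2\tilde G^T,\qquad \tilde G:=G_2-H_0^TG_0 .
\]
\end{lemma}
\begin{proof}
For $V:=[\,-H_0^T~~I\,]^T$ we have $PV=[\,0~~H_2\,]^T$ and $H_2=V^TPV$. The lower block of $\dot V$ vanishes, so $\dot V^TPV=0$. Thus $\dot H_2=V^T\dot PV$, and $V^TGPV=\tilde GH_2$.
\end{proof}

For $\cA=I$ and $G=S$ we get $\tilde G=H_2$, which recovers the autonomous equation $\dot H_2=-2H_2^2$ of~\cite{moh24}.

\subsection{Renormalized dynamics}

\begin{definition}
Let $\cQ$ be a positive semidefinite operator on a space of symmetric matrices. A \emph{$\cQ$-trajectory} is a bounded solution $\hat P(\tau)\succeq0$, defined for large $\tau$, of
\[
\hat P'=-G\hat P-\hat PG^T,\qquad G(\tau)=\cQ\hat P(\tau)-\tfrac12I+O(\mre^{-c\tau}),
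\]
where $c>0$, the prime denotes $\mrd/\mrd\tau$, and $G$ is piecewise continuous but not necessarily symmetric.
\end{definition}

Without the error term, this is the factorized gradient flow for the convex problem
\begin{equation}\label{eq.red}
\operatorname*{minimize}_{D\succeq0}~~\tfrac14\big(\ip{D}{\cQ D}-\tr D\big).
\end{equation}

\begin{proposition}\label{prop.ren}
Let the excess rank be $k\ge1$, let Assumption~\ref{ass} hold, and let $P(t)\to M$. Then $\cA$ is injective on $\cT$,
\[
\Delta=O(1/t),\qquad e=\cB H_2+O(1/t^2),
\]
and $\hat P(\tau):=\mre^\tau H_2(\mre^\tau)$ is a $\cQ^{(1)}$-trajectory of rank $k$.
\end{proposition}
\begin{proof}See Appendix~\ref{app.local}.\end{proof}

\begin{lemma}\label{lem.limit}
A $\cQ$-trajectory of rank $k\ge1$ converges to a matrix $\bar K\ne0$, and $\bar Y:=2\cQ\bar K$ satisfies $\bar Y\bar K=\bar K$. Moreover,
\[
\lambda_i(\hat P(\tau))=\mre^{(1-\nu_i+o(1))\tau},\qquad i=1,\ldots,k,
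\]
where $1\le\nu_1\le\cdots\le\nu_k$ are $k$ of the eigenvalues of $\bar Y$, counted with multiplicity. If $\hat P\succ0$, then $\bar Y\succeq I$ and $\bar K$ solves~\eqref{eq.red}.
\end{lemma}
\begin{proof}See Appendix~\ref{app.local}.\end{proof}

\section{Main results: exact late-time behavior}\label{sec.main}

Our first theorem gives the leading term of the error at every width.

\begin{theorem}\label{thm.law}
Let the excess rank be $k\ge1$, let Assumption~\ref{ass} hold, and let $P(t)\to M$. Then the limit
\[
K:=\lim_{t\to\infty}t\,(P(t)-M)
\]
exists, $K_2\succeq0$, and $1\le\rank K_2\le k$. The matrix $Y:=2\cA^*\cA K$ satisfies $YM=0$ and $Y_2K_2=K_2$. Furthermore,
\[
\lim_{t\to\infty}t^2f(X(t))=\tfrac18\tr K_2>0,\qquad
\lambda_{r^\star+i}(P(t))=t^{-\nu_i+o(1)},\quad i=1,\ldots,k,
\]
where $1\le\nu_1\le\cdots\le\nu_k$ are $k$ of the eigenvalues of $Y_2$, counted with multiplicity.
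\end{theorem}
\begin{proof}
By Proposition~\ref{prop.ren} and Lemma~\ref{lem.limit}, $tH_2\to\bar K\ne0$. Hence $t\Delta_2\to\bar K$ and $te\to z:=\cB\bar K\in\cN$. Since $\cA$ is injective on $\cT$, the map $\Delta\mapsto(\cA\Delta,\Delta_2)$ is injective. Thus $t\Delta$ has a limit $K$, with $\cA K=z$ and $K_2=\bar K$. From $z\in\cN$ we get $YM=0$ and $Y_2=2\cB^*z=\bar Y$. Finally,
\begin{equation}\label{eq.trace}
2\norm z^2=\ip YK=\ip{Y_2}{K_2}=\tr K_2,
\end{equation}
and $t^2f\to\norm z^2/4$. The exponents follow from Lemma~\ref{lem.limit} and~\eqref{eq.eig}.
\end{proof}

\begin{corollary}\label{cor.rip}
Let~\eqref{eq.rip} hold with $\delta<1$. Every trajectory with excess rank $k\ge1$ and $P(t)\to M$ satisfies
\[
\frac{k}{16(1+\delta)}\le\lim_{t\to\infty}t^2f(X(t))\le\frac{k}{16(1-\delta)} .
\]
\end{corollary}
\begin{proof}
Let $z=\cA K$, and let $\Pi$ project onto $k$ orthonormal eigenvectors of $Y$ with eigenvalues at least one. Then $k\le\ip Y\Pi=2\ip z{\cA\Pi}\le2\norm z\sqrt{(1+\delta)k}$. By~\eqref{eq.trace}, we also have $2\norm z^2\le\sqrt k\norm K\le\norm z\sqrt{k/(1-\delta)}$.
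\end{proof}

The two bounds are attained by $\cA=\sqrt{1\pm\delta}\,I$. They do not involve the dimension, the nonzero eigenvalues of $M$, or the scale of the initialization.\footnote{For $\cA=I$, the nonzero eigenvalues of $H_2$ solve $\dot\mu=-2\mu^2$, so $\mu(t)=\mu(0)/(1+2\mu(0)t)$. The expression given in~\cite{moh24} has the same order in $t$, but its prefactor should be replaced by this one.} If $\delta<1/2$, all second-order critical points of $f$ are global minimizers~\cite{zhang21}. The stable manifold theorem then gives $P(t)\to M$ for almost every $X(0)$.

\begin{remark}
For $\cA=I$, the blocks $P_1$ and $P_0$ converge exponentially~\cite{moh24}. By Theorem~\ref{thm.law}, their combined error has exact order $1/t$ unless $\cA\diag(0,K_2)\in\cN$. The leading error in all blocks can be removed without knowing $r^\star$, because $2P(2t)-P(t)=M+o(1/t)$.
\end{remark}

\subsection{Recovery is visible in the training loss}

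The next result assumes neither RIP nor identifiability of $M$.

\begin{theorem}\label{thm.iff}
For generic measurements, Assumption~\ref{ass} holds for every $k$. For every $r$ and every $X(0)$ of rank larger than $r^\star$, the trajectory converges and exactly one of the following occurs.
\begin{enumerate}
\item[(a)] The loss has a positive limit.
\item[(b)] The loss vanishes exponentially, and $\lim P(t)$ has the same rank as $X(0)$. In particular, $\lim P(t)\ne M$.
\item[(c)] The loss satisfies $t^2f(X(t))\to c\in(0,\infty)$, and $\lim P(t)=M$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app.global}.\end{proof}

For example, consider a quadratic network trained on inputs that have a joint density. Almost surely, a trajectory of excess rank that fits the data generalizes perfectly if and only if it fits them slowly.

\subsection{Independence of the initial condition}

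We call $M$ \emph{identifiable} if it is the only $P\succeq0$ with $\cA P=\cA M$, and we define the margin
\[
\kappa:=\min\{\norm{\cA K}\mid K_2\succeq0,\ \tr K_2=1\}.
\]

\begin{theorem}\label{thm.univ}
Let $M$ be identifiable and let Assumption~\ref{ass} hold with $k=N$. Then $\kappa>0$, and the following hold for every initial condition with $P(0)\succ0$.
\begin{enumerate}
\item[(a)] We have $P(t)=M+K/t+o(1/t)$, where $K$ solves
\begin{equation}\label{eq.primal}
\operatorname*{minimize}_{K\in\Sym^n}~\norm{\cA K}^2-\tr K_2\quad\text{subject to}\quad K_2\succeq0 .
\end{equation}
The solution is unique if $\cA$ is injective or the measurements are generic.
\item[(b)] The rescaled residual $te(t)$ converges to the unique solution $z^\star$ of
\begin{equation}\label{eq.dual}
\operatorname*{minimize}_{z\in\R^m}~\norm z\quad\text{subject to}\quad(\cA^*z)M=0,\quad 2(\cA^*z)_2\succeq I,
\end{equation}
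and $t^2f(X(t))\to1/(16\kappa^2)$.
\item[(c)] We have $\lambda_{r^\star+i}(P(t))=t^{-\nu_i+o(1)}$, where $\nu_1\le\cdots\le\nu_N$ are all the eigenvalues of $2(\cA^*z^\star)_2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app.global}.\end{proof}

A feasible point of~\eqref{eq.dual} is a dual certificate of the usual kind. It shows that every positive semidefinite interpolant has its range inside that of $M$. The residual of the unregularized flow therefore computes such a certificate, and it selects the one that maximizes $\lambda_{\min}((\cA^*z)_2)/\norm z$.

\subsection{The complete cascade}

Theorem~\ref{thm.univ} gives the leading term of $\rank K_2$ excess eigenvalues. An exponent $\nu_i=1$ with $i>\rank K_2$ corresponds to an eigenvalue that is $o(1/t)$ but decays no faster than $t^{-1+o(1)}$. We resolve these eigenvalues by renormalizing again.

Given $\cQ\succ0$, let $\bar K$ solve~\eqref{eq.red}. Let $\bar S:=\cQ\bar K-I/2\succeq0$, let $\Pi$ project onto $\ker\bar K$, and let $\cZ:=\ker\bar K\cap\ker\bar S$. We define $\cQ^+\succ0$ on the symmetric matrices $D$ supported on $\cZ$ by
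\begin{equation}\label{eq.plus}
\ip D{\cQ^+D}:=\min\big\{\ip E{\cQ E}+2\tr(E\bar K^\dagger E\bar S)\;\big|\;E=E^T,\ \Pi E\Pi=D\big\},
\end{equation}
where $\dagger$ denotes the pseudo-inverse. Starting from~\eqref{eq.Q}, we set $\cQ^{(\ell+1)}:=(\cQ^{(\ell)})^+$ and denote the corresponding solutions of~\eqref{eq.red} by $K^{(\ell)}$. Each $K^{(\ell)}$ is nonzero, so the recursion reaches $\cZ=\{0\}$ after at most $N$ levels.

\begin{theorem}\label{thm.cascade}
Let $\cA$ be injective and $P(0)\succ0$. Let $L_1:=t$ and $L_{\ell+1}:=\log L_\ell$. The $N$ excess eigenvalues of $P(t)$ are the following, counted with multiplicity over all levels $\ell$:
\begin{align*}
\frac{a+o(1)}{L_1L_2\cdots L_\ell}&\qquad\text{for each eigenvalue $a>0$ of $K^{(\ell)}$},\\
\frac{L_\ell^{\,1-\nu+o(1)}}{L_1L_2\cdots L_\ell}&\qquad\text{for each eigenvalue $\nu>1$ of $2\cQ^{(\ell)}K^{(\ell)}$}.
\end{align*}
\end{theorem}
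\begin{proof}See Appendix~\ref{app.cascade}.\end{proof}

None of these data depend on $P(0)$. Example~\ref{ex.log} shows that all $N$ levels can occur.

\subsection{Gaussian measurements}

Let $\sigma$ be the semicircle law on $[-2,2]$. For $\beta>1/2$, let $\theta>0$ be the unique solution of
\[
\int(x+\theta)_+^2\,\mrd\sigma(x)=\beta .
\]

\begin{theorem}\label{thm.gauss}
Let $\sqrt m\,A_i$ be independent standard Gaussian vectors in the Euclidean space $\Sym^n$. Consider any sequence of deterministic targets with $N\to\infty$ and $2(m-\dim\cT)/N^2\to\beta\in(1/2,\infty)$. With probability tending to one, Theorem~\ref{thm.univ} applies. Moreover, in probability,
\[
\frac{8N}{m}\,\lim_{t\to\infty}t^2f(X(t))\;\longrightarrow\;\frac1{\theta^2},
\]
and the empirical distribution of $\nu_1,\ldots,\nu_N$ converges weakly to the law of $\max\{1,x/\theta\}$ with $x\sim\sigma$.
\end{theorem}
\begin{proof}See Appendix~\ref{app.gauss}.\end{proof}

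The value $\beta=1/2$ is the identifiability threshold given by conic integral geometry~\cite{amelunxen14}. As $\beta\downarrow1/2$ we have $\theta\sim(3\pi/8)(\beta-1/2)$, so the constant in the loss diverges like $(\beta-1/2)^{-2}$. A second transition occurs at $\beta=5$, where $\theta=2$. Below it, a positive fraction of the excess eigenvalues decays with exponents strictly larger than one. Full observations have no counterpart of this behavior.

\subsection{Gradient descent}

\begin{proposition}\label{prop.gd}
Let $X(t+\eta)=X(t)-\eta\nabla f(X(t))$ for $t\in\eta\mathbb N$, where $\eta>0$ and $\eta\,\lambda_{\max}(\nabla^2f)<2$ at the factors of $M$. Suppose that $P(t)\to M$, that $\rank X(t)=r^\star+k$ with $k\ge1$ for all large $t$, and that Assumption~\ref{ass} holds. Then the conclusions of Theorem~\ref{thm.law} hold. Under their respective assumptions on $\cA$, so do those of Corollary~\ref{cor.rip} and, if $k=N$, those of Theorems~\ref{thm.univ}--\ref{thm.gauss}.
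\end{proposition}
\begin{proof}See Appendix~\ref{app.gd}.\end{proof}

\section{Examples}\label{sec.ex}

\begin{example}[Iterated logarithms]\label{ex.log}
Let $M=0$ and
\[
\norm{\cA K}^2=\sum_{i=1}^n\Big(\sum_{j\ge i}K_{jj}\Big)^2+\sum_{i\ne j}K_{ij}^2 .
\]
The matrix $\bar K=\diag(1/2,0,\ldots,0)$ satisfies $\cQ^{(1)}\bar K=I/2$. Thus it solves~\eqref{eq.red}, and $\bar S=0$. Minimizing over the first row and column in~\eqref{eq.plus} returns the same quadratic form in dimension $n-1$. By Theorem~\ref{thm.cascade}, for every $P(0)\succ0$ the eigenvalues of $P(t)$ are asymptotic to
\[
\frac1{2t},\qquad\frac1{2t\log t},\qquad\frac1{2t\log t\,\log\log t},\qquad\ldots
\]
\end{example}

\begin{example}[Narrow factors remember the initial condition]\label{ex.clique}
Let $M=0$ and $r=1$, fix a graph on $n$ vertices, and let
\[
\norm{\cA K}^2=\norm K^2+\frac\delta2\sum_iK_{ii}^2+\delta\sum_{i\nsim j}K_{ij}^2,
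\]
where the last sum is over ordered pairs of distinct non-adjacent vertices. Then~\eqref{eq.rip} holds, and $\delta>0$ can be arbitrarily small. In the time $\log(1+t)$, the vector $w=\sqrt{1+t}\,X$ follows exactly the gradient flow of
\[
\tfrac14\norm w^4\big(1+\delta h(p)\big)-\tfrac14\norm w^2,\qquad h(p):=\tfrac12\sum_ip_i^2+\sum_{i\nsim j}p_ip_j,\qquad p_i:=\frac{w_i^2}{\norm w^2}.
\]
As in the regularized Motzkin--Straus program~\cite{bomze97}, the uniform distribution on a maximal clique of size $\omega$ is a strict local minimizer of $h$ on the simplex. Indeed, $h$ is strictly convex on the corresponding face, and its partial derivatives at that point equal $1/\omega$ on the clique and are at least $2/\omega$ elsewhere. Each maximal clique therefore yields an open set of initial conditions with $t^2f\to1/(16+8\delta/\omega)$. Hence the full-rank hypothesis in Theorem~\ref{thm.univ} cannot be replaced by RIP.
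\end{example}

\section{Concluding remarks}\label{sec.conc}

The Schur complement that decouples in matrix factorization also governs matrix sensing, where it follows a new factorized gradient flow in logarithmic time. This determines the leading term of the error, separates recovery from overfitting by the shape of the training curve, and reduces the full-rank asymptotics to convex programming. Questions that remain include the smallest width at which almost every trajectory selects the solution of~\eqref{eq.primal}, the time needed to enter the asymptotic regime for random measurements, and the corresponding laws for stochastic gradients.

\appendix

Throughout, $c$ and $C$ denote positive constants that may depend on the problem and the trajectory, and may change from line to line.

\subsection{Local results}\label{app.local}

\subsubsection{Proof of Lemma~\ref{lem.grad}}
Suppose that, along some sequence, $\Delta\to0$, $e\ne0$, and $\hat S:=S/\norm e$ satisfies $\tr(\hat SP\hat S)=o(\norm\Delta)$. Passing to a subsequence, let $e/\norm e\to z$ and $\Delta/\norm\Delta\to K$. Since $P\to M$, we get $(\cA^*z)M=0$, that is, $z\in\cN$. By~\eqref{eq.eig}, $K_2=\lim H_2/\norm\Delta$, so $K_2\succeq0$ and $\rank K_2\le k$. The inequality $P\succeq\diag(0,H_2)$ gives $\tr(\hat S\diag(0,H_2)\hat S)=o(\norm\Delta)$, and hence $(\cA^*z)_2K_2=0$. Finally,
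\[
\norm{\cA K}=\lim\frac{\ip{e}{\cA\Delta}}{\norm e\norm\Delta}=\ip z{\cA K}=\ip{(\cA^*z)_2}{K_2}=0 .
\]
This contradicts Assumption~\ref{ass}.\hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop.ren}}
For large $t$, the matrix $H_2$ is defined and has rank $k$, and $H_2\to0$. The residual never vanishes, because otherwise $P(t)$ would be constant and different from $M$.

\emph{Step 1: decay of $e$ and $H_2$.} By~\eqref{eq.flow} and Lemma~\ref{lem.grad},
\begin{equation}\label{eq.decay}
\tfrac{\mrd}{\mrd t}\norm e\le-c\norm\Delta\norm e .
\end{equation}
Since $\norm e\le C\norm\Delta$, this gives $e=O(1/t)$. Lemma~\ref{lem.schur} applies with $G=S$, and $\tilde G=O(\norm e)$. Using $0\preceq H_2\preceq\Delta_2$ and~\eqref{eq.decay}, we obtain
\begin{equation}\label{eq.trH}
\big|\tfrac{\mrd}{\mrd t}\tr H_2\big|\le C\norm e\tr H_2\le-C\,\tfrac{\mrd}{\mrd t}\norm e .
\end{equation}
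Integration over $[t,\infty)$ yields $H_2=O(1/t)$.

\emph{Step 2: decay of $\Delta$.} The operator $\Theta z:=\cA\{\cA^*z,M\}$ is symmetric and positive semidefinite, with kernel $\cN$. By~\eqref{eq.flow},
\begin{equation}\label{eq.e}
\dot e=-\Theta e+O(\norm\Delta\norm e).
\end{equation}
If $\cN=\{0\}$, then $e$ decays exponentially. The first inequality in~\eqref{eq.trH} then shows that $\log\tr H_2$ is bounded, which contradicts $H_2\to0$. So $\cN\ne\{0\}$, and Assumption~\ref{ass} with $K_2=0$ shows that $\cA$ is injective on $\cT$. Therefore
\[
\norm\Delta\le C(\norm e+\norm{\Delta_2})\le C(\norm e+\norm{H_2}+\norm\Delta^2),
\]
which gives $\Delta=O(1/t)$.

\emph{Step 3: closing the equation.} The forcing in~\eqref{eq.e} is now $O(1/t^2)$, and $\Theta$ is positive definite on $\cN^\perp$. Hence $e-\Pi_\cN e=O(1/t^2)$. Since $\Pi_\cN e=\cB\Delta_2$, it follows from~\eqref{eq.eig} that $e=\cB H_2+O(1/t^2)$. Both $H_0$ and $S_0$ are $O(1/t)$, so
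\begin{equation}\label{eq.Gt}
\tilde G=S_2-H_0^TS_0=\cQ^{(1)}H_2+O(1/t^2).
\end{equation}
With $t=\mre^\tau$, the bounded matrix $\hat P=tH_2$ satisfies $\hat P'=-\hat G\hat P-\hat P\hat G^T$, where $\hat G=t\tilde G-I/2=\cQ^{(1)}\hat P-I/2+O(\mre^{-\tau})$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem.limit}}
We first record a form of Perron's theorem for singular values $s_1\ge s_2\ge\cdots$.

\begin{lemma}\label{lem.perron}
Let $W'=-G(\tau)W$, where $W$ has $k$ independent columns and $G$ is piecewise continuous with a symmetric limit $\bar G$. Then $s_i(W(\tau))=\mre^{-(\gamma_i+o(1))\tau}$, where $\gamma_1\le\cdots\le\gamma_k$ are $k$ of the eigenvalues of $\bar G$, counted with multiplicity.
\end{lemma}
\begin{proof}
Write $W=\Phi(\tau)W(\tau_0)$, where $\Phi$ is the transition matrix, and let $\gamma$ not be an eigenvalue of $\bar G$. Exponential dichotomies on a half-line persist, with the same rank, under perturbations that vanish at infinity~\cite[Lecture 4]{coppel78}. Hence there is a projection $\Pi_\gamma$, whose rank is the number of eigenvalues of $\bar G$ above $\gamma$, such that
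\[
\norm{\Phi(\tau)\Pi_\gamma x}\le C\mre^{-\gamma\tau}\norm x,\qquad
\norm{\Phi(\tau)x}\ge c\,\mre^{-\gamma\tau}\norm{(I-\Pi_\gamma)x}.
\]
Its range $V_\gamma$ consists of the $x$ for which $\mre^{\gamma\tau}\Phi(\tau)x$ is bounded, so $V_\gamma$ shrinks as $\gamma$ grows. Let $j(\gamma):=k-\dim(V_\gamma\cap\range W(\tau_0))$. The min-max principle gives $s_i(W)\ge c\,\mre^{-\gamma\tau}$ for $i\le j(\gamma)$, and $s_i(W)\le C\mre^{-\gamma\tau}$ for $i>j(\gamma)$. The function $j$ increases from $0$ to $k$. It is constant between eigenvalues of $\bar G$, and its jump at an eigenvalue is at most the multiplicity. The claim follows.
\end{proof}

To prove Lemma~\ref{lem.limit}, write $\hat P=WW^T$, where $W$ has $k$ independent columns and $W'=-GW$. Then $W$ is bounded and $\norm{W'+\nabla\phi(W)}\le b(\tau):=C\mre^{-c\tau}$, where
\[
\phi(W):=\tfrac14\ip{WW^T}{\cQ(WW^T)}-\tfrac14\norm W^2 .
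\]
We argue as in~\cite{huang01}. With $a:=\norm{\nabla\phi(W)}$, the function $F:=\phi(W)+\int_\tau^\infty b^2$ satisfies
\[
F'\le-a^2+ab-b^2\le-(a+b)^2/4 .
\]
Thus $F$ decreases strictly to a limit $F_\infty$, and $\phi(W)\to F_\infty$. The {\L}ojasiewicz inequality on a compact set~\cite{loj84} provides $\alpha\in[1/2,1)$ with $|\phi(W)-F_\infty|^\alpha\le Ca$ for large $\tau$. Hence $(F-F_\infty)^\alpha\le C(a+b)$, and
\[
-\big((F-F_\infty)^{1-\alpha}\big)'\ge c\,(a+b)\ge c\,\norm{W'} .
\]
So $W$ converges and $a$ is integrable, which means that the limit is a critical point of $\phi$. This gives $\bar Y\bar K=\bar K$.

Lemma~\ref{lem.perron} with $\bar G=(\bar Y-I)/2$ gives the exponents, and boundedness of $W$ forces $\nu_i\ge1$. In particular, $\bar Y\ne0$, and so $\bar K\ne0$. If $\hat P\succ0$, then the $\nu_i$ exhaust the spectrum of $\bar Y$. Thus $\bar Y\succeq I$ and $(\bar Y-I)\bar K=0$, which are the optimality conditions of~\eqref{eq.red}.\hfill$\square$

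\subsection{Global results}\label{app.global}

\subsubsection{Proof of Theorem~\ref{thm.iff}}
\emph{Step 1: transversality.} Consider the following finitely many submanifolds of $\Sym^n\setminus\{0\}$, indexed by a rank $\rho$:
\begin{enumerate}
\item[(i)] the matrices $E=P-M\ne0$ with $P\succeq0$ of rank $\rho$, with normal space $\{U\in\Sym^n\mid UP=0\}$;
\item[(ii)] the matrices $E\ne0$ with $E_2\succeq0$ of rank $\rho$, with normal space $\{U\in\Sym^n\mid UM=0,\ U_2E_2=0\}$;
\item[(iii)] for dense measurements only, the matrices $E\succeq0$ of rank $\rho\ge1$, with normal space $\{U\in\Sym^n\mid UE=0\}$.
\end{enumerate}
In the rank-one family, we restrict to the open set of full measure on which $Ma_i\ne0$ for all $i$ and any $n$ or fewer of the $a_i$ are independent.

We claim that, on each of these manifolds, $\cA E$ is a submersion as a function of $E$ and the measurement parameters jointly. Let $z$ annihilate its differential. Then $U:=\cA^*z$ is normal at $E$. In the dense case we also have $z_iE=0$ for all $i$, so $z=0$. In the rank-one case we have $z_iEa_i=0$ for all $i$. Hence $UE=0$, and therefore $UM=0$ in both (i) and (ii). It remains to observe that
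\begin{equation}\label{eq.rankone}
E\ne0,\quad z_iEa_i=0\ \text{ for all } i,\quad(\cA^*z)M=0\qquad\Longrightarrow\qquad z=0 .
\end{equation}
Indeed, the $a_i$ with $z_i\ne0$ lie in the proper subspace $\ker E$. So there are fewer than $n$ of them, and they are independent. Then $\sum_iz_ia_i(Ma_i)^T=0$ forces $z=0$.

By the parametric transversality theorem~\cite{gp74}, for almost all parameters, zero is a regular value of $\cA$ restricted to each manifold. Equivalently,
\begin{equation}\label{eq.trans}
\text{if $\cA E=0$ and $\cA^*z$ is normal at $E$, then $z=0$.}
\end{equation}
For the manifolds (ii), this is Assumption~\ref{ass}.

\emph{Step 2: boundedness.} For rank-one measurements, the columns of $X(t)-X(0)$ lie in the span of the $a_i$, and $\norm{X^Ta_i}^2=e_i+a_i^TMa_i$ is bounded. Hence $X$ is bounded.

For dense measurements, we claim that $\norm{SX}\ge\norm e$ whenever $\norm e\le\norm{e(0)}$ and $X$ is outside a sufficiently large ball. Otherwise, limits of $P/\norm P$ and $e/\norm e$ would contradict~\eqref{eq.trans} for (iii). Outside this ball, a nonconstant trajectory satisfies $-\frac{\mrd}{\mrd t}\norm e=2\norm{\dot X}^2/\norm e\ge2\norm{\dot X}$. Its length there is finite, so it is bounded.

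\emph{Step 3: the alternatives.} A bounded trajectory of an analytic gradient system converges~\cite{loj84}. Let $P_\infty:=\lim P(t)$, and suppose that (a) fails. If $P_\infty=M$, then Theorem~\ref{thm.law} gives (c). Otherwise, \eqref{eq.trans} for (i) gives $\norm{(\cA^*z)X(t)}\ge c\norm z$ for all $z$ and all large $t$. By~\eqref{eq.flow}, $e$ and $S$ decay exponentially. The transition matrix of $\dot X=-SX$ then has an invertible limit, which gives (b).\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm.univ}}
By identifiability, $\ker\cA$ contains no nonzero positive semidefinite matrix. So $f$ is coercive and $X(t)$ converges to a critical point, at which $SP=0$. Lemma~\ref{lem.perron}, applied to $n$ independent columns of the bounded matrix $X$, shows that $S\succeq0$ at this point. There, $\norm e^2=\ip S{P-M}=-\ip SM\le0$. Thus $P(t)\to M$, and Theorem~\ref{thm.law} applies with $k=N$.

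The $\nu_i$ are now all the eigenvalues of $Y_2$. Hence $YM=0$, $Y_2\succeq I$, and $(Y_2-I)K_2=0$. These are the optimality conditions of~\eqref{eq.primal}, and they show that $z:=\cA K$ is feasible for~\eqref{eq.dual}. For any feasible $z'$ and any $K'$ with $K_2'\succeq0$,
\[
\ip{z'}{\cA K'}=\ip{(\cA^*z')_2}{K_2'}\ge\tfrac12\tr K_2' .
\]
Taking $K'=K$ and using~\eqref{eq.trace} gives $\ip{z'}z\ge\norm z^2$. So $z$ is the unique solution of~\eqref{eq.dual}. Taking $z'=z$ gives $\kappa\ge1/(2\norm z)$, and $K'=K/\tr K_2$ attains this value. Hence $t^2f\to\norm z^2/4=1/(16\kappa^2)$.

It remains to prove uniqueness in (a). By strict convexity of $\norm\cdot^2$, all solutions of~\eqref{eq.primal} have the same $\cA K=z\ne0$ and the same $\tr K_2$. This settles the injective case. Next, $\kappa^2$ is a semialgebraic function of the measurement parameters, so it is differentiable almost everywhere. For any solution $K$, the smooth function $\cA'\mapsto\norm{\cA'K}^2/(\tr K_2)^2$ majorizes $\kappa^2$ and agrees with it at $\cA$. At a point of differentiability, their gradients coincide. The difference $E$ of two solutions therefore satisfies $z_iE=0$ for all $i$ in the dense case, and $z_iEa_i=0$ for all $i$ in the rank-one case. In both cases $E=0$, in the second by~\eqref{eq.rankone}.\hfill$\square$

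\subsection{Proof of Theorem~\ref{thm.cascade}}\label{app.cascade}

Since $\cA$ is injective, $\cQ^{(1)}\succ0$ and Theorem~\ref{thm.univ} applies. By Proposition~\ref{prop.ren} and~\eqref{eq.eig}, the excess eigenvalues of $tP(t)$ are asymptotic to the eigenvalues of a positive definite $\cQ^{(1)}$-trajectory at $\tau=\log t$. For such a trajectory, Lemma~\ref{lem.limit} describes the largest $\rank\bar K$ eigenvalues and the smallest $\rank\bar S$ eigenvalues. These are the two lists for $\ell=1$. The theorem follows by induction from the next lemma.

\begin{lemma}
Let $\cQ\succ0$, let $\hat P\succ0$ be a $\cQ$-trajectory, and let $\cZ\ne\{0\}$. There is a $\cQ^+$-trajectory $\hat P^+\succ0$ such that
\[
\tau\,\lambda_{\rank\bar K+i}(\hat P(\tau))=(1+o(1))\,\lambda_i(\hat P^+(\log\tau)),\qquad i=1,\ldots,\dim\cZ .
\]
\end{lemma}
\begin{proof}
Since $\bar S\bar K=0$, the space is the orthogonal sum of $\range\bar K$, $\cZ$, and $\range\bar S$. We label the corresponding blocks by $R$, $Z$, and $F$. The deviation $E:=\hat P-\bar K$ tends to zero and satisfies
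\[
E'=-\cL E-\{\cQ E,E\}+O(\mre^{-c\tau}),\qquad \cL E:=\{\bar K,\cQ E\}+\{\bar S,E\}.
\]

\emph{Step 1: the linear part.} Let $\tilde\cQ E:=\cQ E+\bar K^\dagger E\bar S+\bar SE\bar K^\dagger$. This is the positive definite operator of the quadratic form in~\eqref{eq.plus}, and
\[
\cL E=\{\bar K,\tilde\cQ E\}+\{\bar S,\Pi E\Pi\}.
\]
Let $\bar\cT:=\{E\mid\Pi E\Pi=0\}$, and let $\cE D$ denote the minimizer in~\eqref{eq.plus}. It is linear in $D$ and is characterized by $\cE D\in D+\bar\cT$ and $\tilde\cQ\cE D\perp\bar\cT$. Consequently,
\begin{equation}\label{eq.E}
\cL\cE=0,\qquad(\cQ\cE D)_{ZZ}=\cQ^+D,\qquad(\cQ\cE D)_{ZR}=0,\qquad(\cE D)_{FZ}=0 .
\end{equation}
The operator $\cL$ preserves $\mathcal U:=\{E\mid E_{ZZ}=0\}$ and its subspace $\bar\cT$. On $\bar\cT$, it is the product of two positive definite operators, namely $\{\bar K,\cdot\}$ and the compression of $\tilde\cQ$. On $\mathcal U/\bar\cT$, it acts as the positive definite operator $\{\bar S,\cdot\}$. Thus all eigenvalues of $\cL$ on $\mathcal U$ are positive. We can therefore choose an inner product on $\mathcal U$ with $\ip U{\cL U}_*\ge c\norm U_*^2$.

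\emph{Step 2: decay of $E$.} Let $D:=E_{ZZ}\succ0$ and $U:=E-\cE D\in\mathcal U$. By~\eqref{eq.E},
\begin{align*}
D'&=-\{\cQ^+D,D\}+O(\norm U\norm E+\mre^{-c\tau}),\\
U'&=-\cL U+O(\norm E^2+\mre^{-c\tau}).
\end{align*}
Let $v:=\ip D{\cQ^+D}^{1/2}$. The Cauchy--Schwarz inequality gives $v^4\le\tr((\cQ^+D)^2D)\tr D$, and $\tr D\le Cv$. Hence, almost everywhere,
\begin{align*}
v'&\le-cv^2+C(\norm U_*\norm E+\mre^{-c\tau}),\\
\norm U_*'&\le-c\norm U_*+C(v^2+\norm U_*^2+\mre^{-c\tau}).
\end{align*}
For a small fixed $\epsilon>0$ and all large $\tau$, the function $w:=v+\epsilon\norm U_*$ therefore satisfies $w'\le-cw^2+C\mre^{-c\tau}$. Comparison with a large multiple of $1/\tau$ gives $E=O(1/\tau)$. The equation for $U$ then gives $U=O(1/\tau^2)$.

\emph{Step 3: eliminating the $R$ block.} Let $H\succ0$ be the Schur complement of $\hat P_{RR}$ in $\hat P$. As in~\eqref{eq.eig}, we have $H_{ZZ}=D+O(1/\tau^2)$ and $\lambda_{\rank\bar K+i}(\hat P)\sim\lambda_i(H)$. By Lemma~\ref{lem.schur}, $H=WW^T$ with $W$ invertible and $W'=-\tilde GW$. Since $G=\bar S+\cQ E+O(\mre^{-c\tau})$, Step 2 and~\eqref{eq.E} give
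\[
\tilde G=\diag(0,\bar S_{FF})+O(1/\tau),\qquad\tilde G_{ZZ}=\cQ^+H_{ZZ}+O(1/\tau^2).
\]

\emph{Step 4: eliminating the $F$ block.} If $\bar S=0$, all terms with an index $F$ are absent. For a large $\tau_0$, let $J$ solve
\[
J'=-\tilde G_{FZ}-\tilde G_{FF}J+J\tilde G_{ZZ}+J\tilde G_{ZF}J,\qquad J(\tau_0)=0 .
\]
Since $\bar S_{FF}\succ0$, we have $\norm J'\le-c\norm J+C(1+\norm J)^2/\tau$. So $J$ exists for all $\tau\ge\tau_0$ and is $O(1/\tau)$. Let $W_Z$ and $W_F$ be the row blocks of $W$. The matrix $V:=W_F-JW_Z$ satisfies $V'=-(\tilde G_{FF}-J\tilde G_{ZF})V$ and decays exponentially.

By Lemma~\ref{lem.perron}, the largest $\dim\cZ$ singular values of $W$ are $\mre^{o(\tau)}$. Since $W_F=JW_Z+V$, they are asymptotic to the singular values of $W_Z$. In particular, $\norm{W_Z^\dagger}=\mre^{o(\tau)}$. Now $H_{ZZ}=W_ZW_Z^T$ and $H_{FZ}=(J+VW_Z^\dagger)H_{ZZ}$. It follows that $H_{ZZ}'=-G^+H_{ZZ}-H_{ZZ}(G^+)^T$, where
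\[
G^+:=\tilde G_{ZZ}+\tilde G_{ZF}(J+VW_Z^\dagger)=\cQ^+H_{ZZ}+O(1/\tau^2).
\]
As in the step following~\eqref{eq.Gt}, $\hat P^+(\log\tau):=\tau H_{ZZ}(\tau)$ is a $\cQ^+$-trajectory. It has the required eigenvalues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.gauss}}\label{app.gauss}

We use the Gaussian min-max theorem~\cite{gordon85,toh15}, in the form with auxiliary variables given in~\cite{miolane21}. Let the matrix $\cG$ and the vectors $g$ and $h$ have independent standard normal entries. Let $(x,u)$ and $y$ range over compact sets, let $\psi$ be continuous, and define
\[
\Phi:=\min_{(x,u)}\max_y\,\big[y^T\cG x+\psi(u,y)\big],\qquad
\varphi:=\min_{(x,u)}\max_y\,\big[\norm x\,g^Ty+\norm y\,h^Tx+\psi(u,y)\big].
\]
Then $\Pr(\Phi<a)\le2\Pr(\varphi\le a)$ for all $a$. If both sets are convex and $\psi=0$, then also $\Pr(\Phi>a)\le2\Pr(\varphi\ge a)$. All limits below are in probability.

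Almost surely, $\cA$ is injective on $\cT$ and $\dim\cN=m':=m-\dim\cT$. The restrictions of $\cA$ to $\cT$ and $\cT^\perp$ are independent. Hence, conditionally on $\cN$, the map $\cG:=\sqrt m\,\cB$ is a standard Gaussian map from $\Sym^N$ to $\cN\cong\R^{m'}$. Let $G\in\Sym^N$ and $g\in\R^{m'}$ be independent standard Gaussian vectors, and let $b:=\sqrt{N/2}$. Then $\norm g^2/(Nb^2)\to\beta$. By Wigner's theorem, the spectral measure $\mu_{G/b}$ converges to $\sigma$ in the quadratic Wasserstein distance $d_W$.

\emph{The constant.} The number $\sqrt m\,\kappa$ is the minimum, over $D\succeq0$ with $\tr D=1$, of $\max_{\norm y\le1}y^T\cG D$. Taking $h=-G$, the comparison problem is
\[
\varphi=\min_D\big(\norm g\norm D-\ip GD\big)_+ .
\]
Let $s$ solve $\norm{(G+sI)_+}=\norm g$, where $(\cdot)_+$ is the positive part. Then $\norm g\norm D\ge\ip{(G+sI)_+}D\ge\ip GD+s$, with equality when $D$ is proportional to $(G+sI)_+$. Thus $\varphi=s_+$. Since $s/b\to\theta$, we obtain $\sqrt m\,\kappa/b\to\theta$.

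If $\kappa>0$ and $\cA$ is injective on $\cT$, then $\ker\cA$ contains no nonzero $K$ with $K_2\succeq0$. So $M$ is identifiable and Assumption~\ref{ass} holds. Theorem~\ref{thm.univ} gives $\lim_tt^2f=1/(16\kappa^2)=(1+o(1))\,m/(8N\theta^2)$.

\emph{The exponents.} Since $\norm{z^\star}=1/(2\kappa)$, the matrix $U^\star:=\cG^*z^\star/(b\norm{z^\star})$ equals $(\sqrt m\,\kappa/b)\,Y_2$. It suffices to show that $\mu_{U^\star}$ converges to the law $\mu$ of $\max\{x,\theta\}$ with $x\sim\sigma$. Fix $\epsilon>0$ and $\theta'\in(\theta-\epsilon/2,\theta)$, and let
\[
\Omega:=\{U\in\Sym^N\mid U\succeq\theta'I,\ \norm U\le N,\ d_W(\mu_U,\mu)\ge\epsilon\}.
\]
With probability tending to one, $U^\star$ satisfies the first two constraints, because $Y_2\succeq I$ and the operator norm of $\cG$ is $O(N)$. We apply the comparison to the minimum of $\norm{\cG^*x-bU}$ over unit vectors $x$ and $U\in\Omega$. Writing the norm as a maximum over the unit sphere of $\Sym^N$, we find $\varphi=\min_{U\in\Omega}\norm{G-bU}-\norm g$.

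The projection of $G/b$ onto the convex set $\{U\succeq\theta'I\}$ is $\bar U:=\theta'I+(G/b-\theta'I)_+$. The projection inequality and the Hoffman--Wielandt inequality give, uniformly over $U\in\Omega$,
\[
\frac{\norm{G/b-U}^2}N\ge\frac{\norm{G/b-\bar U}^2}N+d_W(\mu_U,\mu_{\bar U})^2\ge\int(\theta'-x)_+^2\,\mrd\sigma(x)+\frac{\epsilon^2}4-o(1).
\]
By symmetry of $\sigma$, the limit of the right-hand side exceeds $\beta$ when $\theta'$ is close to $\theta$. Then $\Pr(\varphi\le1)\to0$, so $\Pr(\Phi<1)\to0$. Since $U^\star\in\Omega$ implies $\Phi=0$, we conclude that $\Pr(d_W(\mu_{U^\star},\mu)\ge\epsilon)\to0$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop.gd}}\label{app.gd}

Once $P(t)\to M$ is known, the listed results use the dynamics only through Proposition~\ref{prop.ren}. It therefore suffices to prove that proposition for the iterates.

For large $t\in\eta\mathbb N$, we interpolate on $[t,t+\eta)$ by solving $\dot X=-GX$ with the constant matrix
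\[
G:=-\eta^{-1}\log(I-\eta S(t))=S(t)+O(\norm{e(t)}^2).
\]
This reproduces the next iterate, and Lemma~\ref{lem.schur} applies to the interpolated curve. The descent lemma with Lemma~\ref{lem.grad}, Lemma~\ref{lem.schur}, and direct expansion give, respectively,
\begin{align*}
\norm{e(t+\eta)}&\le\norm{e(t)}-c\norm{\Delta(t)}\norm{e(t)},\\
\norm{H_2(s)-H_2(t)}&\le C\norm{e(t)}\tr H_2(t),\qquad s\in[t,t+\eta],\\
e(t+\eta)&=(I-\eta\Theta)e(t)+O(\norm{\Delta(t)}\norm{e(t)}).
\end{align*}
These replace~\eqref{eq.decay}, \eqref{eq.trH}, and~\eqref{eq.e}. If $\mathcal J$ is the Jacobian of $X\mapsto e$ at a factor of $M$, then $\nabla^2f=\mathcal J^*\mathcal J/2$ there and $\Theta=\mathcal J\mathcal J^*/2$. So $I-\eta\Theta$ is a strict contraction on $\cN^\perp$.

Steps 1--3 of the proof of Proposition~\ref{prop.ren}, with sums in place of integrals, now show that $\cA$ is injective on $\cT$ and that the iterates satisfy $\Delta=O(1/t)$ and $e=\cB H_2+O(1/t^2)$. For $s\in[t,t+\eta]$ we have $H_0(s)=O(1/t)$ and $H_2(s)=H_2(t)+O(1/t^2)$. Hence~\eqref{eq.Gt} holds along the whole interpolated curve, which yields a $\cQ^{(1)}$-trajectory of rank $k$.\hfill$\square$

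\begin{thebibliography}{99}
\bibitem{li18} Y. Li, T. Ma, and H. Zhang, ``Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations,'' arXiv:1712.09203, 2017.
\bibitem{stoger21} D. St\"oger and M. Soltanolkotabi, ``Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction,'' arXiv:2106.15013, 2021.
\bibitem{zhuo24} J. Zhuo, J. Kwon, N. Ho, and C. Caramanis, ``On the computational and statistical complexity of over-parameterized matrix sensing,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{xiong24} N. Xiong, L. Ding, and S. S. Du, ``How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization,'' arXiv:2310.01769, 2023.
\bibitem{sarao20} S. Sarao Mannelli, E. Vanden-Eijnden, and L. Zdeborov\'a, ``Optimization and generalization of shallow neural networks with quadratic activation functions,'' arXiv:2006.15459, 2020.
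\bibitem{martin24} S. Martin, F. Bach, and G. Biroli, ``On the impact of overparameterization on the training of a shallow neural network in high dimensions,'' arXiv:2311.03794, 2023.
\bibitem{martin26} S. Martin, G. Biroli, and F. Bach, ``High-dimensional analysis of gradient flow for extensive-width quadratic neural networks,'' arXiv:2601.10483, 2026.
\bibitem{davis24} D. Davis, D. Drusvyatskiy, and L. Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.
\bibitem{josz26} C. Josz and W. Ouyang, ``Computing Kurdyka--{\L}ojasiewicz exponents via composition and symmetry,'' arXiv:2602.22553, 2026.
\bibitem{ding26} L. Ding, ``Growth and error bounds for overparameterized Burer--Monteiro formulations of semidefinite programs,'' arXiv:2612.00572, 2026.
\bibitem{moh24} H. Mohammadi, M. Tinati, S. Tu, M. Soltanolkotabi, and M. R. Jovanovi\'c, ``Stability properties of gradient flow dynamics for the symmetric low-rank matrix factorization problem,'' arXiv:2411.15972, 2024.
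\bibitem{adams88} D. Adams and L. Simon, ``Rates of asymptotic convergence near isolated singularities of geometric extrema,'' \emph{Indiana Univ. Math. J.}, vol. 37, 1988.
\bibitem{kmp00} K. Kurdyka, T. Mostowski, and A. Parusi\'nski, ``Proof of the gradient conjecture of R. Thom,'' \emph{Ann. of Math.}, vol. 152, 2000.
\bibitem{huang01} S.-Z. Huang and P. Tak\'a\v{c}, ``Convergence in gradient-like systems which are asymptotically autonomous and analytic,'' \emph{Nonlinear Anal.}, vol. 46, 2001.
\bibitem{soudry18} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, ``The implicit bias of gradient descent on separable data,'' \emph{J. Mach. Learn. Res.}, vol. 19, 2018.
\bibitem{zhang21} R. Y. Zhang, ``Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime,'' arXiv:2104.10790, 2021.
\bibitem{amelunxen14} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014.
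\bibitem{bomze97} I. M. Bomze, ``Evolution towards the maximum clique,'' \emph{J. Global Optim.}, vol. 10, 1997.
\bibitem{coppel78} W. A. Coppel, \emph{Dichotomies in Stability Theory}. Springer, 1978.
\bibitem{loj84} S. {\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem{gp74} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{gordon85} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\bibitem{toh15} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Conf. on Learning Theory}, 2015.
\bibitem{miolane21} L. Miolane and A. Montanari, ``The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning,'' \emph{Ann. Statist.}, vol. 49, 2021.
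\end{thebibliography}

\end{document}
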